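\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\absconv}{absconv}

\title{Differentially Private Synthetic Streams\\ with Few Edits per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private synthetic dataset can be kept accurate, as the true data changes, by generating it again. We show that it can instead be edited, at almost no cost in accuracy. For any set $Q$ of linear queries on a universe $\XX$, and any stream of insertions and deletions that holds at most $n$ records at a time, our algorithm satisfies pure continual differential privacy and changes $O(\log n/\log\log n)$ synthetic records per true update. When the true dataset has $m$ records, the error is $\sqrt{Am}+A$, where $A$ is $\ln|\XX|\ln|Q|/\e$ up to lower-order logarithms. This is the optimal offline rate. A constant number of edits per update suffices if the error may grow by a factor $n^\gamma$, for any fixed $\gamma>0$. In contrast, algorithms that measure only the queries in $Q$, such as those of the \emph{select, measure, fit, and iterate} paradigm, need about $n^{1/4}$ edits per update to reach the offline rate. Our algorithm prepares for future deletions by also measuring deep ReLU networks of the queries. It is not computationally efficient.
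\end{abstract}

\section{Introduction}

Synthetic data is useful because it can be handled like real data. Its users copy it, index it, annotate its records and train models on it. Differential privacy guarantees that none of this activity reveals much about an individual in the true dataset.

The true dataset rarely stays fixed. Consider a registry of a million patients in which a thousand records are added or removed each week. A curator can keep a synthetic version accurate by replacing it every week, but then everything built on the old version must be rebuilt. The curator would rather publish a short list of synthetic records to add and to remove. Deletions make this difficult. A patient who leaves the registry is generally not in the synthetic dataset, so the curator must remove other records that have the same effect on every query. Those records had to be put there before anyone knew who would leave.

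In this work we show that this can be done. We use the model of Kumar, Strohmer and Vershynin~\cite{KSV}, which allows both insertions and deletions and measures the total change of a stream $f$ by a seminorm $\|f\|_\nabla$. They use the seminorm on the input, to define privacy. We also apply it to the output $g$, and ask that $\|g\|_\nabla$ be not much larger than $\|f\|_\nabla$. We achieve this on every time interval, while the error at every time is nearly that of an optimal offline algorithm run once on the current dataset.

\section{Overview and Related Work}

Continual differential privacy and private counters originate in~\cite{DNPR,CSS}. Kumar et al.~\cite{KSV} give two algorithms for high-dimensional synthetic streams. Their baseline runs MWEM~\cite{HLM} on each batch of new records and appends the result. Its analysis covers insertions only, and gives error of order $|f_t|^{2/3}t^{1/3}$ at time $t$, up to logarithms. Their main algorithm refits the whole dataset at each step, and its proven error bound is exponential in $t$. He, Vershynin and Zhu~\cite{HVZ} treat insertions and Wasserstein error. Bun et al.~\cite{BGNZ} and Babashah et al.~\cite{BCHS} keep synthetic records consistent over time in a different model, where a fixed population acquires new attributes.

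If edits are free, the achievable error is well understood. Offline, Fitzsimons~\cite{Fit} proved that $n$ records allow error $O(\sqrt{n\ln|\XX|\ln|Q|/\e})$ under pure privacy; see also Zou~\cite{Zou}. This matches the lower bound of Hardt~\cite{Har} for worst-case queries in the high-dimensional regime. Qiu and Yi~\cite{QY} transfer offline guarantees to streams with insertions and deletions, with a polylogarithmic loss and with error depending on the current size. They release query answers. A dataset fitted to these answers keeps error $O(E)$ if it is replaced after every $E$ updates. This costs about $n/E$ edits per update, which is about $\sqrt n$ at the optimal error. We know of no better bound in the literature for general queries under deletions.

In dynamic algorithms, the number of edits is called \emph{recourse}. A general way to control it is to move a point economically through the changing set of feasible solutions, as in Bhattacharya et al.~\cite{BBLS}. We prove that this cannot suffice here: even exact knowledge of the answers to $Q$, and hence of all accurate datasets, leaves a polynomial cost per update.

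Our method therefore measures more than $Q$. Suppose that a synthetic dataset matches the true one on truncations of averages of the queries. A minimax argument, related to the proof of the dense model theorem in~\cite{RTTV}, shows that any change to the true data can then be imitated with equally many edits. To imitate $D$ successive changes we need $D$ nested truncations, that is, ReLU networks of depth $D$ with $\ell_1$-bounded weights. By the method of Golowich, Rakhlin and Shamir~\cite{GRS}, the complexity of these networks grows only like $\sqrt D$, so they can be measured privately. A schedule in the style of Bentley and Saxe~\cite{BS} keeps $D$ polylogarithmic. Our contributions are the following:
\begin{enumerate}
\item we give a purely private algorithm with nearly optimal error that makes $O(\log n/\log\log n)$ edits per update on every time interval, apart from a polylogarithmic additive term (Theorems~\ref{thm:privacy} and~\ref{thm:main});
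\item more generally, we obtain $O(k)$ edits per update at the price of a factor $n^{O(1/k)}$ in the error;
\item we prove that algorithms which measure only $Q$ need $\Omega(\sqrt{n/(E\ln n)})$ edits per update for error $E\ge\sqrt n$, even without privacy (Theorem~\ref{thm:lower}). With polylogarithmically many edits per update, their error is nearly linear in $n$.
\end{enumerate}

\section{Problem setup and useful tools}

\subsection{Notation}
Let $\XX$ be a finite universe. For tabular data it is a product of attribute domains, and $\ln|\XX|$ plays the role of the dimension. A \emph{dataset} is a map $h:\XX\to\mathbb N_0$, and a \emph{fractional dataset} is a map $h:\XX\to[0,\infty)$. Its size is $|h|=\sum_xh(x)$. For $u,\mu:\XX\to\R$ and $S\subseteq\XX$ we write $u(\mu)=\sum_xu(x)\mu(x)$ and $\mu(S)=\sum_{x\in S}\mu(x)$. The positive and negative parts of $\mu$ are $\mu_+$ and $\mu_-$.

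The \emph{workload} $Q$ is any finite set of queries $q:\XX\to[-1,1]$, for example a set of marginal queries. We assume that $|\XX|,|Q|\ge2$ and that $Q$ contains the constant query $1$, which can always be added.

A \emph{stream} is a sequence of datasets $f_1,\dots,f_T$, fixed in advance. We set $f_0=0$ and $\nabla f_t=f_t-f_{t-1}$. One step may contain many insertions and deletions. The stream is \emph{$n$-bounded} if $|f_t|\le n$ for all $t$. The parameters $n\ge16$, $T$ and $\e,\beta\in(0,1]$ are public, and
\[
\Lambda=\ln\frac{nT\ln(|\XX||Q|)}{\beta}\ \ge 2.
\]
The letters $C,c,C_0,\dots$ and all implied constants denote absolute positive constants.

\subsection{Differential privacy and edits}
For a time interval $I$, let
\[
\|f\|_{\nabla,I}=\sum_{t\in I}\|\nabla f_t\|_1,\qquad \|f\|_\nabla=\|f\|_{\nabla,\{1,\dots,T\}}.
\]
A \emph{streaming algorithm} outputs a dataset $g_t$ after seeing $f_1,\dots,f_t$. Its \emph{error} at time $t$ is $\max_{q\in Q}|q(g_t)-q(f_t)|$. We call $\|f\|_{\nabla,I}$ the number of \emph{updates} and $\|g\|_{\nabla,I}$ the number of \emph{edits} in $I$.

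\begin{definition}[Differential privacy for streams, as in~\cite{KSV}]
An algorithm $\mathcal A$ is $\e$-differentially private if $\mathbb P\{\mathcal A(\tilde f)\in S\}\le e^\e\,\mathbb P\{\mathcal A(f)\in S\}$ for all streams with $\|f-\tilde f\|_\nabla=1$ and all measurable sets $S$ of output sequences.
\end{definition}

For offline mechanisms, two datasets are neighbors if $\|h-\tilde h\|_1=1$. Our privacy statements hold for all inputs. Size bounds are assumed only for utility.

\subsection{Exponential mechanism}
\begin{theorem}[McSherry and Talwar~\cite{MT}]\label{thm:em}
Given $R$ candidates with scores of sensitivity at most $1$, there is an $\e'$-differentially private choice of a candidate whose score, with probability at least $1-\beta'$, is within $(2/\e')\ln(R/\beta')$ of the maximum.
\end{theorem}

\subsection{Counters}
The binary tree counter~\cite{DNPR,CSS} releases the prefix sums of a sequence of $T$ numbers online. It is private with respect to changing one entry by at most $1$. With budget $\e/3$, and with probability at least $1-e^{-\Lambda}$, all its errors are at most
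\[
\kappa:=C_0\Lambda^3/\e,\qquad C_0\ge1.
\]

\subsection{Offline query release}
\begin{theorem}[Fitzsimons~{\cite[Theorem 1.1]{Fit}}]\label{thm:fit}
Let $F$ be a finite set of queries $\XX\to[-1,1]$, let $N\ge1$ be an integer and let $\e'>0$. There is an $\e'$-differentially private mechanism that answers $F$ with expected maximum error $O(\sqrt{N\ln|\XX|\ln(2|F|)/\e'})$ on every dataset of size at most $N$.
\end{theorem}

The theorem is stated in~\cite{Fit} for tuples of exactly $N$ rows and replacement of one row. To obtain the form above, keep the first $N$ records in a fixed order of $\XX$, pad with a dummy symbol on which all queries vanish, and shuffle. Neighboring datasets can then be coupled to give tuples that differ in at most one row.

\section{Offline repair of a synthetic dataset}\label{s:offline}

We begin with a single change. A synthetic dataset $g$ represents $f$, and $f$ turns into $f'$. We look for a property of $g$ that allows a cheap repair, whatever $f'$ is.

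\subsection{Truncated queries}
Write $\absconv(F)$ for the convex hull of $F\cup(-F)$.

\begin{definition}[Queries of depth $j$]
Let $\HH_0=\absconv(Q)$ and
\[
\HH_{j+1}=\absconv\{\max(u,-\lambda):u\in\HH_j,\ \lambda\in[0,1]\},
\]
where the maximum is pointwise. For $\mu:\XX\to\R$, let $\|\mu\|_{(j)}=\max_{u\in\HH_j}u(\mu)$.
\end{definition}

Each $\HH_j$ is a compact, convex, symmetric subset of $[-1,1]^\XX$. Taking $\lambda=1$ shows that $\HH_j\subseteq\HH_{j+1}$. So the seminorms $\|\cdot\|_{(j)}$ increase with $j$ and are at most $\|\cdot\|_1$. The error on the workload is $\|g-f\|_{(0)}$.

\subsection{Repairing a dataset}
One repair uses up one level of depth, and loses nothing in the error or in the number of edits.

\begin{lemma}[Repair]\label{lem:repair}
For all fractional datasets $f,f',g$ and all $j\ge0$, there is a fractional dataset $g'$ such that
\[
\|g'-g\|_1\le\|f'-f\|_1\qquad\text{and}\qquad\|g'-f'\|_{(j)}\le\|g-f\|_{(j+1)}.
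\]
\end{lemma}

\begin{proof}
Let $f^{\rm in}=(f'-f)_+$ and $f^{\rm out}=(f'-f)_-$, so that $f^{\rm out}\le f$. We take $g'=g+f^{\rm in}-s$, with $s$ in the compact convex set
\[
P=\{s:0\le s\le g,\ |s|\le|f^{\rm out}|\}.
\]
Every such $g'$ is nonnegative and satisfies the first inequality. Also $f'-g'=f-g-f^{\rm out}+s$. By the minimax theorem, it suffices to find for each fixed $u\in\HH_j$ some $s\in P$ with
\begin{equation}\label{eq:repair}
u(f-g)-u(f^{\rm out})+u(s)\le\|f-g\|_{(j+1)}.
\end{equation}
Fill $s$ with the mass of $g$ in increasing order of $u$, until $|s|=|f^{\rm out}|$ or no mass with $u<0$ remains. Then there is $\lambda\in[0,1]$ such that $s=g$ on $\{u<-\lambda\}$, $s=0$ on $\{u>-\lambda\}$, and $\lambda|s|=\lambda|f^{\rm out}|$. With $w=(-\lambda-u)_+$ we have
\[
u(s)=-w(g)-\lambda|f^{\rm out}|,\qquad
-u(f^{\rm out})\le w(f^{\rm out})+\lambda|f^{\rm out}|\le w(f)+\lambda|f^{\rm out}|.
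\]
So the left side of~\eqref{eq:repair} is at most $(u+w)(f-g)$. Since $u+w=\max(u,-\lambda)\in\HH_{j+1}$, this proves~\eqref{eq:repair}.
\end{proof}

\subsection{Measuring the truncated queries}
The class $\HH_D$ is infinite, but it is not much harder to answer privately than $Q$.

\begin{theorem}[Accuracy of offline measurement]\label{thm:offline}
Let $1\le D\le n^2$ and $1\le N\le2n$ be integers, and let $\e_0\in(0,1]$. There is an $\e_0$-differentially private mechanism $\RR_N$ that maps datasets to functions $\XX\to\R$ and has the following property. If $|h|\le N$, then with probability at least $1-e^{-\Lambda}$,
\[
\|\RR_N(h)-h\|_{(D)}\le\Lambda^{O(1)}\sqrt{\frac{ND\ln|\XX|\ln|Q|}{\e_0}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:offline}.

\section{Baseline: measuring only the workload}

Before using the larger query classes, we show that some information beyond $Q$ is necessary.

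\begin{definition}[Workload-based algorithm]
A streaming algorithm is \emph{workload-based} if all it receives at time $t$ is the vector $(q(f_t))_{q\in Q}$ and the number $\|\nabla f_t\|_1$.
\end{definition}

Such an algorithm may be randomized and need not be private or efficient. Both synthetic stream algorithms of~\cite{KSV} are workload-based, whichever counter and fitting routine they use.

\begin{theorem}[Edits of workload-based algorithms]\label{thm:lower}
Let $\sqrt n\le E\le cn$. There are a universe $\XX$ and a workload $Q$ of $\{0,1\}$-valued queries, with $|\XX|,|Q|\le n$, such that the following holds. For every workload-based algorithm there is an $n$-bounded stream $f$ of length at most $n$ on which, with probability at least $1/2$, either the error exceeds $E$ at some time or
\[
\|g\|_\nabla\ge c\sqrt{\frac{n}{E\ln n}}\;\|f\|_\nabla .
\]
The stream consists of one batch of $\Theta(n)$ insertions followed by single deletions.
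\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a dataset in which small groups of records conceal slight biases in all the others. When one group is deleted, its bias appears in the answers, and reproducing that bias takes many edits.

\section{Proposed algorithm}

\subsection{Outline}
Fix an integer $1\le k\le\log_2n$, and set
\[
B=\lceil n^{1/k}\rceil,\qquad M=B^k\ge n,\qquad D=kB\le n^2 .
\]
For $0\le r<M$, let $d(r)$ be the sum of the base-$B$ digits of $r$, so that $d(r)\le D-1$. For $r\ge1$, let $\ell(r)$ be the largest power of $B$ that divides $r$. Then $d(r-\ell(r))=d(r)-1$.

Algorithm~\ref{alg:main} keeps a private clock that \emph{ticks} about once per $\kappa$ updates. At each tick it starts a new fractional dataset, which is maintained for $M$ ticks. We write $h_{i,r}$ for the one that has age $r$ at tick $i$. The published dataset is a rounding of the average of the $M$ live datasets. Ties in all minimizations are broken by a fixed rule.

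\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input:} A stream $f$, a workload $Q$, and parameters $n,T,k,\e,\beta$.
\State \textbf{Output:} A synthetic stream $g$.
\State Draw independent uniform $U_x\in[0,1)$ for $x\in\XX$.
\State Set $m_0=0$, $t'=0$, $\hat f_0=G_0=0$, and $h_{i,r}=0$ for all $i\le0$.
\For{$t=1,\dots,T$}
 \State \textbf{Measure:} obtain $\hat c_t$ and $\hat f_t$ as in Section~\ref{s:measure}.
 \State Set $m_t\gets\max(m_{t-1},\lfloor\hat c_t/\kappa\rfloor)$.
 \For{$i=m_{t-1}+1,\dots,m_t$}
  \State\label{line:interp} Set $\hat\phi_i\gets(1-\omega)\hat f_{t'}+\omega\hat f_t$, where $\omega=(i-m_{t-1})/(m_t-m_{t-1})$.
  \State \textbf{Fit:} let $h_{i,0}$ minimize $\|h-\hat\phi_i\|_{(D)}$ over $h\ge0$ with $|h|\le n$.
  \For{$r=1,\dots,M-1$, writing $\ell=\ell(r)$,}
   \State\label{line:fit} Let $h_{i,r}$ minimize $\|h-\hat\phi_i\|_{(D-d(r))}$ over $h\ge0$ with $\|h-h_{i-\ell,r-\ell}\|_1\le16\kappa\ell$.
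  \EndFor
  \State Set $G_i\gets\frac1M\sum_{r=0}^{M-1}h_{i,r}$.
 \EndFor
 \State If $m_t>m_{t-1}$, set $t'\gets t$.
 \State \textbf{Round:} release $g_t(x)=\lfloor G_{m_t}(x)+U_x\rfloor$ for $x\in\XX$.
\EndFor
\end{algorithmic}
\caption{Main algorithm: private synthetic stream with few edits}\label{alg:main}
\end{algorithm}

\subsection{Measure}\label{s:measure}
We run two counters, each with budget $\e/3$. The first estimates the number of updates $c_t=\sum_{s\le t}\|\nabla f_s\|_1$ by $\hat c_t$. The second estimates the size $|f_t|$ by $\hat n_t$.

To make the error depend on the current size, as in~\cite{QY}, we group the times by size and run a separate binary tree on each group. Let $N_t$ be the least of $1,2,4,\dots$ that is at least $\min(n,\hat n_t+\kappa)$. For a given $N$, list the times with $N_t=N$ as $t_1<t_2<\cdots$, and put $t_0=0$. Let $j^-$ be $j$ minus the largest power of two dividing $j$. At time $t=t_j$ we set
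\begin{equation}\label{eq:tree}
\hat f_{t_j}=\hat f_{t_{j^-}}+\RR_N(\mu_+)-\RR_N(\mu_-),\qquad \mu=f_{t_j}-f_{t_{j^-}}.
\end{equation}
Each call of $\RR_N$ uses fresh randomness, depth $D$ and budget
\[
\e_0=\frac{\e}{3(2+\log_2n)(1+\log_2T)}.
\]

\subsection{Fit}
Line~\ref{line:fit} repairs $h_{i-\ell,r-\ell}$, which we call the \emph{parent} of $h_{i,r}$. It does not in general repair the dataset of the previous tick. As a result, only $d(r)$ repairs separate $h_{i,r}$ from a fresh fit, and depth $D-d(r)$ remains available.

A single dataset makes a large jump when its age is divisible by a high power of $B$. At any tick only a correspondingly small fraction of the live datasets have such an age. Their average therefore moves slowly at every tick.

\subsection{Round}
The thresholds $U_x$ are drawn once and reused. This makes the expected number of edits equal to the $\ell_1$ movement of the average. We can now state the guarantees.

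\begin{theorem}[Privacy of Algorithm~\ref{alg:main}]\label{thm:privacy}
Algorithm~\ref{alg:main} is $\e$-differentially private.
\end{theorem}

\begin{proof}
Two neighboring streams agree before some time $\tau$, and from then on they differ by the same single record. The input of each counter changes in one entry, by at most $1$. So the counters together are $2\e/3$-private.

Fix their outputs, which determine all the $N_t$. The difference $\mu$ in~\eqref{eq:tree} changes only if $t_{j^-}<\tau\le t_j$. In that case exactly one of $\mu_+,\mu_-$ changes, by one record. For each $N$ this happens for at most $1+\log_2T$ indices $j$, because intervals with the same value of $j-j^-$ are disjoint. There are at most $2+\log_2n$ values of $N$. Hence the calls of $\RR_N$ together are $\e/3$-private. The claim follows by composition, since the rest is post-processing.
\end{proof}

\begin{theorem}[Accuracy and edits of Algorithm~\ref{alg:main}]\label{thm:main}
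Let $f$ be an $n$-bounded stream, and let
\[
A=n^{3/k}\Lambda^{C}\,\frac{\ln|\XX|\ln|Q|}{\e}.
\]
With probability at least $1-\beta$, for all times $t$ and all time intervals $I$,
\begin{align}
\max_{q\in Q}|q(g_t)-q(f_t)|&\le\sqrt{A|f_t|}+A,\label{eq:mainacc}\\
\|g\|_{\nabla,I}&\le100k\bigl(\|f\|_{\nabla,I}+3\kappa\bigr).\label{eq:mainedit}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The choice $k=\lceil\ln n/\ln\ln n\rceil$ gives $n^{3/k}\le\Lambda^3$. Whenever $|f_t|\ge A$, the error is then within a factor $\Lambda^{O(1)}$ of the offline rate for $|f_t|$ records. Note that $\Lambda$ is only doubly logarithmic in $|\XX|$ and $|Q|$, so the dependence on the dimension is essentially unchanged. For fixed $\gamma>0$ and large $n$, the choice $k=\lceil3/\gamma\rceil$ gives $O(1/\gamma)$ edits per update and increases the error bound by a factor of at most $n^\gamma$.

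\section{Conclusion}
We have shown that a private synthetic dataset can follow arbitrary insertions and deletions at nearly the offline rate, with a sublogarithmic number of edits per update. This requires preserving more statistics than the users asked for, and nested truncations of their queries are enough.

The result is information-theoretic: the algorithm uses exponentially large nets and optimizes over deep networks. Its error is optimal for worst-case workloads, and particular workloads may allow less. We leave open whether similar guarantees are possible in time polynomial in $|\XX|$, $|Q|$, $n$ and $T$, and whether a constant number of edits per update is compatible with a polylogarithmic loss in the error.

\appendix

\section{Edits of workload-based algorithms}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K$ be the largest power of two that is at most $n/(16E)$. By taking $c$ small, we may assume that $K$ exceeds any given constant. Set
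\[
\tau=\lceil6E/K\rceil,\qquad b=\lceil2\sqrt{K\ln K}\rceil,\qquad w=\lfloor K/b\rfloor\ge1.
\]
Since $K\le\sqrt n/16\le E$, we have $6E\le\tau K\le7E$.

\emph{The workload:} Write $[K]=\{1,\dots,K\}$. Let $\chi_1,\dots,\chi_{K-1}:[K]\to\{\pm1\}$ be the nonconstant rows of a Sylvester--Hadamard matrix. They are orthogonal, and each sums to zero. The universe consists of $[K]\times[w]$ and extra points $o_j^+,o_j^-$ for $1\le j<K$. The workload consists of the constant $1$, the indicators $q_j$ of $\{o_j^+,o_j^-\}$, and the indicators $q^\pm_{j,y}$ of
\[
\{(z,y):\chi_j(z)=\pm1\}\cup\{o_j^\pm\},\qquad y\in[w].
\]
Both $|\XX|$ and $|Q|$ are at most $3K^2\le n$.

\emph{The stream:} For independent uniform signs $\sigma_1,\dots,\sigma_{K-1}$, let
\[
f_1(z,y)=\tau\Bigl(b+\sum_j\sigma_j\chi_j(z)\Bigr),\qquad f_1(o_j^\pm)=\tau K\,\frac{1\mp\sigma_j}2 .
\]
Call $\sigma$ \emph{valid} if $f_1\ge0$. By Hoeffding's inequality, this fails with probability at most $Ke^{-b^2/(2K)}\le1/K$. Orthogonality gives
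\[
q^\pm_{j,y}(f_1)=\tau K(b+1)/2,\qquad q_j(f_1)=\tau K,\qquad |f_1|=\tau K(wb+K-1)\le14EK\le n.
\]
None of these numbers depends on $\sigma$. In rounds $j=1,\dots,K-1$, the stream deletes the $\tau K$ records on $\{o_j^+,o_j^-\}$ one at a time. Its length is at most $n$, and $\|f\|_\nabla\le2n$.

The input of the algorithm before round $j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. We let the algorithm output the empty dataset on input histories that come from no valid stream, so that it is defined for every $\sigma$.

\emph{One round:} Let $g^j$ be the output at the end of round $j$, and let $g^0=g_1$. The function
\[
\psi_j=\sum_{y=1}^w(q^+_{j,y}-q^-_{j,y})-w\bigl(\mathbf 1_{o_j^+}-\mathbf 1_{o_j^-}\bigr)
\]
equals $\chi_j(z)$ at $(z,y)$ and vanishes on the extra points. In particular $|\psi_j|\le1$. At the end of round $j$, the true value of $q^+_{j,y}-q^-_{j,y}$ is $\sigma_j\tau K$ and that of $q_j$ is $0$. If $g^j$ has error at most $E$, then $|g^j(o_j^+)-g^j(o_j^-)|\le q_j(g^j)\le E$, and so
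\[
\sigma_j\psi_j(g^j)\ge w(\tau K-2E)-wE\ge3wE .
\]
Call round $j$ \emph{costly} if $\sigma_j\psi_j(g^{j-1})\le0$. A costly round that ends with error at most $E$ has $\|g^j-g^{j-1}\|_1\ge3wE$.

\emph{All rounds:} Given the past, each round is costly with probability at least $1/2$. By the Azuma--Hoeffding inequality, at least $(K-1)/4$ rounds are costly, except with probability $e^{-(K-1)/8}$. Thus with probability at least $1/2$ this happens and $\sigma$ is valid. So it happens with probability at least $1/2$ for some fixed valid $\sigma$. On that event, either the error exceeds $E$ or $\|g\|_\nabla\ge3wE(K-1)/4$. The theorem follows because $EK\ge n/32$ and $w=\Omega(\sqrt{K/\ln K})$.
\end{proof}

\section{Accuracy of the offline measurement}\label{app:offline}

A set $Y$ is \emph{$s$-shattered} by a class $F$ if there is a level function $\xi$ on $Y$ with the following property: for each $Y'\subseteq Y$, some $u\in F$ has $u\ge\xi+s$ on $Y'$ and $u\le\xi$ on $Y\setminus Y'$. Let $v(F,s)$ be the largest size of such a set. We use two known facts.

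\begin{itemize}
\item \emph{Contraction}~\cite[proof of Theorem 4.12]{LT}. Let $Z\subset\R^m$ be bounded, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\sigma_i$ be independent uniform signs. For $\theta>0$,
\[
\E\exp\Bigl(\theta\sup_{z\in Z}\sum_i\sigma_i\varphi(z_i)\Bigr)\le\E\exp\Bigl(\theta\sup_{z\in Z}\sum_i\sigma_iz_i\Bigr).
\]
\item \emph{Entropy in the supremum norm}~\cite[inequality (1.4)]{RV}. Let $F\subseteq[-1,1]^Y$ with $Y$ finite, let $0<s\le1/2$ and let $0<\eta<1$. If the functions in $\NN\subseteq F$ are at pairwise supremum distance at least $s$, then
\begin{equation}\label{eq:rv}
\ln|\NN|\le C\bigl(1+v(F,c\eta s)\bigr)\ln^{1+\eta}(2|Y|/s).
\end{equation}
\end{itemize}

The next lemma follows the argument of~\cite{GRS}. Applying that argument to a finite family of activations also appears in~\cite{NN}.

\begin{lemma}\label{lem:fat}
For $0<s\le1$, we have $v(\HH_D,s)\le32V/s^2$, where $V=\ln(2|Q|)+D\ln(12/s)$.
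\end{lemma}

\begin{proof}
Define $\HH'_j$ like $\HH_j$, but with $\lambda$ restricted to a grid in $[0,1]$ of spacing at most $s/4$ and size at most $6/s$. Since
\[
|\max(z,-\lambda)-\max(z',-\lambda')|\le\max(|z-z'|,|\lambda-\lambda'|),
\]
induction shows that each function in $\HH_j$ is uniformly within $s/4$ of one in $\HH_j'$.

Suppose that $x_1,\dots,x_m$ are $s$-shattered by $\HH_D$, and let $S_j=\max_{u\in\HH'_j}\sum_i\sigma_iu(x_i)$. Then $\E S_D\ge ms/2-ms/4=ms/4$. The maximum in $S_{j+1}$ is attained at a function $\pm\max(u,-\lambda)$ with $u\in\HH_j'$. Summing over the sign and $\lambda$, and applying contraction, gives
\[
\E e^{\theta S_{j+1}}\le(12/s)\,\E e^{\theta S_j}.
\]
Also $\E e^{\theta S_0}\le2|Q|e^{\theta^2m/2}$. By Jensen's inequality, $\E S_D\le V/\theta+\theta m/2$ for all $\theta>0$. Hence $ms/4\le\sqrt{2mV}$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $1\le D\le n^2$. There is $W=\Lambda^{O(1)}D\ln|Q|\ge1$ with the following property. For every probability distribution $\pi$ on $\XX$, every $s\in[1/(4n),1/2]$ and every $\rho\ge\Lambda$, there is a set $\NN\subseteq\HH_D$ with $\ln|\NN|\le W\rho/s^2$ such that each $u\in\HH_D$ has an approximant $u'\in\NN$ with
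\[
\pi\{|u-u'|>s\}\le e^{-\rho}.
\]
\end{lemma}

\begin{proof}
Put $\eta=1/\Lambda$. Lemma~\ref{lem:fat} gives $1+v(\HH_D,c\eta s)\le\Lambda^{O(1)}D\ln|Q|/s^2$. Let $\NN\subseteq\HH_D$ be a largest set in which all distinct $u,u'$ satisfy $\pi\{|u-u'|>s\}>e^{-\rho}$. Such a set exists by~\eqref{eq:rv} with $Y=\XX$, which also gives $\ln|\NN|\le e^{O(\Lambda)}$. By maximality, every $u$ has an approximant.

Assume $|\NN|\ge2$, and draw $\lceil2e^\rho\ln|\NN|\rceil$ independent points from $\pi$. A given pair of functions differs by more than $s$ at one of these points, except with probability $|\NN|^{-2}$. So some set $Y\subseteq\XX$ of at most this size separates all pairs. It satisfies $\ln(2|Y|/s)=O(\rho)$. Since $|Y|\le|\XX|$, it also satisfies $\ln(2|Y|/s)\le e^{O(\Lambda)}$, and thus $\ln^\eta(2|Y|/s)=O(1)$. Now apply~\eqref{eq:rv} on $Y$.
\end{proof}

Nets that are accurate at every point of $\XX$ would cost another factor $\sqrt{\ln|\XX|}$ in the error. To avoid it, we first learn a distribution $\pi$ whose nets with $\rho=O(\Lambda)$ are accurate on most of the dataset. This stage uses multiplicative weights, with the potential of~\cite{HLM}. We then use chaining, as in~\cite{BBNS}, with truncated increments in the spirit of~\cite{Oss}.

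\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Set
\[
\rho_0=C_1\Lambda,\qquad E=\Lambda^{C_2}\sqrt{NW\ln|\XX|/\e_0}\ \ge1,
\]
where first $C_1$ and then $C_2$ are chosen large enough. If $E\ge N$, output $0$. Otherwise let $J=\lceil\log_2(N/E)\rceil$, $s_l=2^{-l}$ and $\rho_j=2^j\rho_0$. Let $K\ge1$ be least with $\rho_K>\ln(2|\XX|)$. Then
\[
J,K=O(\Lambda),\qquad \frac{E}{2N}\le s_J\le\frac EN,\qquad \rho_K=O(\rho_0\ln|\XX|).
\]

\emph{Exceptional sets:} Given $\pi$, fix nets and approximants from Lemma~\ref{lem:net} by a rule that does not look at the data. For $1\le l\le J$ and $0\le j\le K$, let $u_{l,j}$ be the approximant of $u$ for the parameters $(\pi,s_l,\rho_j)$. For $j<K$, let $\mathcal S_{l,j}$ be the family of sets
\[
\{x:|u_{l,j}(x)-u_{l,j+1}(x)|>2s_l\},\qquad u\in\HH_D.
\]
Each of these sets has $\pi$-measure at most $2e^{-\rho_j}$, and $\ln|\mathcal S_{l,j}|\le3W\rho_j/s_l^2$.

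\emph{Select:} \emph{Test $(l,j)$} runs the exponential mechanism on $\mathcal S_{l,j}\cup\{\bot\}$. A set $S$ has score $h(S)$, the symbol $\bot$ has score $2E/s_l$, and the budget is
\[
\e_{l,j}=\frac{8W\rho_j}{s_lE}.
\]
By Theorem~\ref{thm:em}, with probability at least $1-e^{-\rho_0}$ the selected score is within $E/s_l$ of the maximum. We then call the test \emph{correct}. If a correct test returns a set $S$, then $h(S)\ge E/s_l$. If it returns $\bot$, then $h(S)\le3E/s_l$ for all $S\in\mathcal S_{l,j}$.

Start with $\pi$ uniform. A \emph{pass} runs the $JK$ tests in nondecreasing order of budget. As soon as a test $(l,j)$ returns a set $S$, multiply $\pi$ on $S$ by $e^{\rho_j/2}$, normalize, and begin a new pass with the nets of the new $\pi$. Stop after a pass in which every test returns $\bot$. If the next test would bring the total budget above $\e_0/2$, abort and output $0$.

The probability of any transcript is a product of selection probabilities whose budgets are determined by the transcript and sum to at most $\e_0/2$. So this stage is $\e_0/2$-private.

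\emph{Potential:} Let $\Psi=\sum_xh(x)\ln(1/\pi(x))\ge0$. Initially $\Psi\le N\ln|\XX|$. Each normalizing factor is at most $1+2e^{-\rho_0/2}$. So an update that follows a correct test $(l,j)$ lowers $\Psi$ by at least
\[
\frac{E\rho_j}{2s_l}-2Ne^{-\rho_0/2}\ \ge\ \frac{E\rho_j}{4s_l}\ =\ \frac{\e_{l,j}E^2}{32W}.
\]
This is at least $1$. As long as all tests are correct, there are therefore at most $N\ln|\XX|$ updates, and the budgets of the tests that cause them sum to at most $32WN\ln|\XX|/E^2$.

A pass that ends in an update costs at most $JK$ times the budget of its last test. Any one pass costs at most $JK\cdot16W\rho_KN/E^2$. Hence the completed passes and the whole current pass together cost $O(\Lambda^3)WN\ln|\XX|/E^2\le\e_0/2$, and we do not abort.

There are at most $JK(N\ln|\XX|+1)=e^{O(\Lambda)}$ tests up to termination or the first incorrect test. For large $C_1$, all tests are correct with probability at least $1-e^{-\Lambda}/2$. Assume this from now on. The final distribution satisfies
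\[
\pi(x)\ge\frac{(1+2e^{-\rho_0/2})^{-N\ln|\XX|}}{|\XX|}\ge\frac1{2|\XX|}>e^{-\rho_K}\qquad\text{for all }x.
\]
It follows that $|u-u_{l,K}|\le s_l$ everywhere. Put $u_l=u_{l,0}$ and $L=2K+1$. The last pass returned only $\bot$, so the triangle inequality along $u_{l,0},\dots,u_{l,K}$ gives
\begin{equation}\label{eq:except}
h\{|u-u_l|>Ls_l\}\le3KE/s_l\qquad\text{for all }u\in\HH_D,\ 1\le l\le J.
\end{equation}

\emph{Chaining:} Put $u_0=0$. Let $\Delta_lu$ be $u_l-u_{l-1}$ clipped to $[-3Ls_l,3Ls_l]$, and let $\tilde u=\sum_{l=1}^J\Delta_lu$. Fix $x$. If $|u-u_l|(x)\le Ls_l$ for all $l$, then nothing is clipped at $x$, and $|u-\tilde u|(x)\le Ls_J$. Otherwise let $l\ge1$ be the first index where this fails. The earlier increments are not clipped, so
\[
|u-\tilde u|(x)\le Ls_{l-1}+\sum_{i\ge l}3Ls_i\le8Ls_l.
\]
Together with~\eqref{eq:except}, this gives
\begin{equation}\label{eq:chain}
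|u(h)-\tilde u(h)|\le LE+24JKLE\qquad\text{for all }u\in\HH_D.
\end{equation}

\emph{Measure:} The family $F_l=\{\Delta_lu/(3Ls_l):u\in\HH_D\}$ consists of $[-1,1]$-valued queries, and $\ln|F_l|\le2W\rho_0/s_l^2$. It depends on $h$ only through $\pi$. Answer each $F_l$ by the coordinatewise median of $O(\Lambda)$ runs of Theorem~\ref{thm:fit}, dividing the remaining budget $\e_0/2$ equally among all runs for all $l$. The whole mechanism is then $\e_0$-private.

By Markov's inequality, each run is within four times its expected error bound with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-e^{-\Lambda}/2$ the medians have error at most $\Lambda^{O(1)}E/s_l$ on $F_l$, for every $l$. Multiply by $3Ls_l$, sum over $l$ and use~\eqref{eq:chain}. This estimates $u(h)$ for all $u\in\HH_D$ to within a known bound $E'=\Lambda^{O(1)}E$.

Output a function $\hat h$, chosen by a fixed rule, for which every $u(\hat h)$ is within $E'$ of its estimate. Output $0$ if there is none. On the events above, $h$ itself qualifies, so $\|\hat h-h\|_{(D)}\le2E'$.
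\end{proof}

\section{Accuracy and edit analysis for the proposed method}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Measurement error:} Suppose that both counters have error at most $\kappa$. Then
\[
|f_t|\le N_t\le\min(2n,\ 2|f_t|+4\kappa).
\]
In~\eqref{eq:tree} we have $\mu_+\le f_{t_j}$ and $\mu_-\le f_{t_{j^-}}$. So both have size at most $N$, and Theorem~\ref{thm:offline} applies. The error of $\hat f_t$ is a sum of the errors of at most $2(1+\log_2T)$ calls of $\RR_{N_t}$. Hence, except with probability $(2T+2)e^{-\Lambda}\le\beta/4$, for all $t$,
\begin{equation}\label{eq:good}
|\hat c_t-c_t|\le\kappa,\qquad\|\hat f_t-f_t\|_{(D)}\le\sqrt{a(|f_t|+\kappa)},\qquad a=\Lambda^{O(1)}\frac{D\ln|\XX|\ln|Q|}\e.
\end{equation}
We enlarge the exponent of $\Lambda$ so that $a\ge\kappa$ and $a\ge\ln(8T|Q|/\beta)$. From now on, fix measurements that satisfy~\eqref{eq:good}.

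\emph{The clock:} Since $c_t$ is nondecreasing, $c_t-2\kappa\le\kappa m_t\le c_t+\kappa$. Thus
\begin{equation}\label{eq:clock}
|(c_t-c_s)-\kappa(m_t-m_s)|\le3\kappa\qquad\text{for }0\le s\le t\le T.
\end{equation}
Define $\phi_i$ as in line~\ref{line:interp}, with $f$ in place of $\hat f$, and put $\phi_i=0$ for $i\le0$. Each $\phi_i$ is a fractional dataset of size at most $n$. In that line $m_{t'}=m_{t-1}<m_t$, so~\eqref{eq:clock} gives
\begin{equation}\label{eq:speed}
\|\phi_i-\phi_{i-1}\|_1\le\frac{c_t-c_{t'}}{m_t-m_{t'}}\le4\kappa .
\end{equation}
For any $t$ we have $\phi_{m_t}=f_s$, where $s\ge0$ is the first time with $m_s=m_t$. So~\eqref{eq:clock} also gives
\begin{equation}\label{eq:lag}
\|f_t-\phi_{m_t}\|_1\le3\kappa.
\end{equation}
Put $A_0=4D^2a$ and $\nu_i=|\phi_i|+A_0$. By~\eqref{eq:good} and concavity of the square root, for $i\ge1$,
\begin{equation}\label{eq:est}
\|\hat\phi_i-\phi_i\|_{(D)}\le\sqrt{a\nu_i}.
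\end{equation}

\emph{Fitting error:} We prove by induction on $r$ that, for all $i$,
\begin{equation}\label{eq:ind}
\|h_{i,r}-\phi_i\|_{(D-d(r))}\le2(d(r)+1)\sqrt{a\nu_i}.
\end{equation}
For $i\le0$ the left side is zero. For $r=0$ the claim follows from~\eqref{eq:est} and the triangle inequality, since $\phi_i$ is feasible.

Now let $i,r\ge1$. Write $\ell=\ell(r)$ and $j=D-d(r)$, and abbreviate $h=h_{i-\ell,r-\ell}$, $\phi=\phi_{i-\ell}$ and $\nu=\nu_{i-\ell}$. The induction hypothesis gives
\[
\|h-\phi\|_{(j+1)}\le2d(r)\sqrt{a\nu}\le\sqrt{A_0\nu}\le\nu .
\]
Since $1\in Q$, this implies $|h|\le2\nu$.

If the true dataset has shrunk, the inherited error must shrink too, so we rescale before repairing. Let $\theta=\min(1,\nu_i/\nu)$. By~\eqref{eq:speed}, $(1-\theta)\nu\le4\kappa\ell$. Therefore
\[
\|\theta h-h\|_1\le8\kappa\ell,\qquad\|\phi_i-\theta\phi\|_1\le8\kappa\ell.
\]
Apply Lemma~\ref{lem:repair} with $(f,f',g)=(\theta\phi,\phi_i,\theta h)$. It gives $h'\ge0$ with $\|h'-h\|_1\le16\kappa\ell$ and
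\[
\|h'-\phi_i\|_{(j)}\le2d(r)\,\theta\sqrt{a\nu}\le2d(r)\sqrt{a\nu_i},
\]
where we used $\theta\le\sqrt{\nu_i/\nu}$. Thus $h'$ is feasible in line~\ref{line:fit}. By minimality and~\eqref{eq:est},
\[
\|h_{i,r}-\phi_i\|_{(j)}\le\|h'-\hat\phi_i\|_{(j)}+\sqrt{a\nu_i}\le\|h'-\phi_i\|_{(j)}+2\sqrt{a\nu_i}.
\]
This proves~\eqref{eq:ind}. Averaging over $r$ and using $d(r)+1\le D$, we obtain
\begin{equation}\label{eq:avg}
\|G_i-\phi_i\|_{(0)}\le\sqrt{A_0\nu_i},\qquad |G_i|\le2\nu_i.
\end{equation}

\emph{Movement of the average:} Let $1\le r<M$ and $\ell=\ell(r)$. The number $r-\ell$ is divisible by $\ell$, so $\ell(r-\ell+y)=\ell(y)\le y$ for $0<y<\ell$. Hence the chain of parents starting from $h_{i-1,r-1}$ reaches $h_{i-\ell,r-\ell}$, in steps whose lengths sum to $\ell-1$. The constraint in line~\ref{line:fit}, which holds trivially at ticks $i\le0$, gives
\[
\|h_{i,r}-h_{i-1,r-1}\|_1\le16\kappa\ell+16\kappa(\ell-1)\le32\kappa\ell(r).
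\]
For each $0\le j<k$, at most $M/B^j$ values of $r$ have $\ell(r)=B^j$. So $\sum_{r=1}^{M-1}\ell(r)\le kM$.

It remains to count the dataset that is started and the one that is discarded. We have $|h_{i,0}|\le n$. Following parents back to age $0$ gives $|h_{i-1,M-1}|\le n+16\kappa M$. Since $n\le M$ and $\kappa\ge1$,
\begin{equation}\label{eq:move}
\|G_i-G_{i-1}\|_1\le\frac{32\kappa kM+2n+16\kappa M}{M}\le50k\kappa.
\end{equation}

\emph{Error after rounding:} The only remaining randomness is in the $U_x$. For fixed $t$, the variables $g_t(x)-G_{m_t}(x)$ are independent, centered and bounded by $1$, with variances at most $G_{m_t}(x)$. Apply Bernstein's inequality with~\eqref{eq:avg}, and take a union bound over $t$ and $q$. Except with probability $\beta/4$,
\[
\|g_t-G_{m_t}\|_{(0)}=O(\sqrt{a\nu_{m_t}})\qquad\text{for all }t.
\]
By~\eqref{eq:lag}, $\nu_{m_t}\le|f_t|+3\kappa+A_0$. Combining this with~\eqref{eq:lag} and~\eqref{eq:avg} gives
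\[
\|g_t-f_t\|_{(0)}=O\bigl(\sqrt{A_0|f_t|}+A_0\bigr).
\]
Since $A_0=\Lambda^{O(1)}D^3\ln|\XX|\ln|Q|/\e$ and $D=O(\Lambda n^{1/k})$, this proves~\eqref{eq:mainacc}.

\emph{Edits after rounding:} If $m_t=m_{t-1}$, then $g_t=g_{t-1}$. Otherwise let
\[
\delta_x=|G_{m_t}(x)-G_{m_{t-1}}(x)|,\qquad b_t=50k\kappa(m_t-m_{t-1}).
\]
The variables $|\nabla g_t(x)|$ are independent over $x$. Each takes values in $\{\lfloor\delta_x\rfloor,\lceil\delta_x\rceil\}$, with mean $\delta_x$ and variance at most $\delta_x$. By~\eqref{eq:move}, $\sum_x\delta_x\le b_t$. Bernstein's inequality gives
\[
\mathbb P\{\|\nabla g_t\|_1>2b_t\}\le e^{-3b_t/8}\le e^{-\Lambda}\le\frac{\beta}{16T}.
\]
So, except with probability $\beta/16$, every interval $I=\{s+1,\dots,t\}$ satisfies
\[
\|g\|_{\nabla,I}\le100k\kappa(m_t-m_s)\le100k\bigl(\|f\|_{\nabla,I}+3\kappa\bigr),
\]
where the last step is~\eqref{eq:clock}. This proves~\eqref{eq:mainedit}. The three failure probabilities sum to less than $\beta$.
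\end{proof}

\end{document}
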